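# THE OPTIMAL WORST-CASE GAP OF AN ALIGNMENT MATRIX AND SPARSE NULL SPACE BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alignment matrix recovers the column space of an $N\times\ell$ matrix $Z$ of rank $\ell$ from overlapping row submatrices, or patches. Its spectral gap governs the stability of the recovery. With full-rank patches of $k_1,\dots,k_s$ rows, recovery is impossible unless $\beta=\sum_j(k_j-\ell)/(N-\ell)$ is at least $1$. We prove that for every $Z$ and all sizes $\ell<k_j<N$ with $\beta>1$, some patches of these sizes give a gap of at least an explicit number $g\ge(\sqrt\beta-1)^2$. The patches depend on $Z$ and need not be local. We also prove, using matrices with $\ell/N$ close to $1$, that $g$ is the best bound in terms of the ratios $(k_j-\ell)/(N-\ell)$. A companion result removes overlap from given patches with a controlled loss in the gap. Finally, every subspace of codimension $\ell\ge1$ has a basis whose Gram matrix is within $\varepsilon$ of the identity and whose vectors have $O(\ell/\varepsilon^2)$ nonzero entries each.

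**Key words.** Alignment matrix, smallest nonzero eigenvalue, overlap, interlacing polynomials, sparse null space basis, manifold learning.

**Subject classifications.** 65F15, 15A18, 15B52, 65F50.

## 1. Introduction

Let $Z\in\mathbb C^{N\times\ell}$ have rank $\ell$, where $1\le\ell<N$. Let $\boldsymbol I_1,\dots,\boldsymbol I_s$ be sets of row indices, called *patches*, of sizes $k_1,\dots,k_s$, and put $Z_j=Z_{(\boldsymbol I_j,:)}$. Take the orthogonal projector onto $\mathsf{span}(Z_j)^\perp$, and pad it with zeros outside the rows and columns $\boldsymbol I_j$ to obtain an $N\times N$ matrix $\Phi_j$. The *alignment matrix* is

$$P=\sum_{j=1}^s\Phi_j. \tag{1.1}$$

This matrix comes from the LTSA method of Zhang and Zha [27] for manifold learning. There the rows of $Z$ hold the unknown global coordinates of the data points, preceded by a $1$. Each $\Phi_j$ is estimated from one patch, and $\mathsf{span}(Z)$ is computed as the null space of $P$. Conditions for $\mathsf{null}(P)=\mathsf{span}(Z)$ are given in [24, 26], and in the language of rigidity in [10, 23].

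With inexact data, the null space must also be well separated from the rest of the spectrum. Li, Li and Ye [14] introduced the general form (1.1) and raised the question of how much overlap robust recovery requires. Their bound on the smallest nonzero eigenvalue is asymptotically sharp for two patches but deteriorates rapidly as $s$ grows. Further estimates appear in [25, 26]. All of these concern a given collection of patches and depend on the conditioning of its overlaps. They leave open what a given amount of overlap can achieve, and whether some matrices $Z$ need far more overlap than a dimension count suggests.

This paper determines the best gap that a given amount of overlap guarantees for all $Z$. Put $m=N-\ell$. A full-rank patch supplies $k_j-\ell$ linear relations among the rows of $Z$, and $m$ relations are needed. We therefore measure overlap by the *redundancy* $\beta=\sum_j(k_j-\ell)/m$. Our results are the following.

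1. For every $Z$ and all sizes $\ell<k_j<N$ with $\beta>1$, some patches of these sizes have a gap of at least $g\ge(\sqrt\beta-1)^2$ (Theorem 3.1). No incoherence or genericity is assumed. For equal sizes $k$,
$$g=\left(\sqrt{(s-1)\theta}-\sqrt{1-\theta}\right)^2,\qquad \theta=\frac{k-\ell}{m}. \tag{1.2}$$
2. For every $s$ and all such ratios $(k_j-\ell)/m$, the number $g$ is optimal in the worst case over $N$, $\ell$ and $Z$ (Theorem 3.2).
3. Any collection of full-rank patches that determines $\mathsf{span}(Z)$ can be thinned, by deleting rows from patches, to a smaller redundancy $\beta'>1$. The ratio of the gap to the mean nonzero eigenvalue retains at least the fraction $(1-1/\sqrt{\beta'})^2$ of its value (Theorem 4.1).
4. For every $Z$ and $0<\varepsilon<1$, there are exactly $m$ relations, each involving $O(\ell/\varepsilon^2)$ rows, whose rank-one projectors sum to within $\varepsilon$ of the projector onto $\mathsf{span}(Z)^\perp$ (Theorem 5.1).

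The first two results are related as Ramanujan graphs are to the Alon–Boppana bound, and (1.2) is the lower edge of a law of Kesten–McKay type. The first uses the method of Marcus, Spielman and Srivastava [16, 17, 18]. The new observation is that suitably sampled patches have an expected characteristic polynomial that does not depend on $Z$. For the second, the difficulty is to exclude every possible pattern of intersections among the patches.

The patches in results 1 and 4 depend on $Z$ and need not be neighborhoods on a manifold, so these results describe the limits of alignment. Result 3 preserves locality. As in [14], the projectors are assumed exact.

Section 2 sets up the framework. Section 3 treats prescribed patch sizes, Section 4 given patches, and Section 5 sparse bases.

**Notation.** $X^*$ and $X^{\mathrm T}$ are the conjugate transpose and the transpose. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_{\mathrm F}$. The semidefinite order is $\preceq$. The $i$th coordinate vector is $e_i$, and $\mathbf 1$ is the vector of ones. The orthogonal projector onto $\mathsf{span}(Z)^\perp$ is $P_Z^\perp$. For a random vector $x$, $\operatorname{Cov}(x)=\mathbb E(x-\mathbb Ex)(x-\mathbb Ex)^*$.

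## 2. Alignment Matrix and Redundancy

Let $\mathcal V=\mathsf{null}(Z^*)$, which has dimension $m$. For an index set $\boldsymbol I$, let $\mathcal V_{\boldsymbol I}$ consist of the vectors in $\mathcal V$ that vanish outside $\boldsymbol I$, and let $\Phi_{\boldsymbol I}$ be the orthogonal projector onto it. Then $\Phi_j=\Phi_{\boldsymbol I_j}$, and

$$\dim\mathcal V_{\boldsymbol I}=|\boldsymbol I|-\mathsf{rank}(Z_{(\boldsymbol I,:)}). \tag{2.1}$$

**Definition 2.1.** *A patch $\boldsymbol I$ is* full-rank *if $\mathsf{rank}(Z_{(\boldsymbol I,:)})=\ell$. The number $\mathsf{gap}(P)$ is the smallest eigenvalue of the restriction of $P$ to $\mathcal V$. We write*

$$r_j=k_j-\ell,\qquad\theta_j=r_j/m,\qquad\beta=\theta_1+\dots+\theta_s .$$

Thus $\mathsf{gap}(P)>0$ if and only if $\mathsf{null}(P)=\mathsf{span}(Z)$, and the gap is then the smallest nonzero eigenvalue. For full-rank patches, $\mathsf{rank}(P)\le\operatorname{tr}P=\beta m$. Hence

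$$\mathsf{gap}(P)\le\beta,\qquad\text{and}\qquad\mathsf{gap}(P)=0\ \text{ if }\beta<1. \tag{2.2}$$

The condition $\beta\ge1$ says that the total overlap $\sum_jk_j-N$ is at least $(s-1)\ell$.

We shall construct patches by deleting one row at a time.

**Lemma 2.2.** *Let $\boldsymbol I$ be full-rank with $d=|\boldsymbol I|-\ell\ge1$. Put $p_i=\|\Phi_{\boldsymbol I}e_i\|^2/d$ and, if $p_i>0$, put $u_i=\Phi_{\boldsymbol I}e_i/\|\Phi_{\boldsymbol I}e_i\|$. Then $p$ is a probability vector supported in $\boldsymbol I$. If $p_i>0$, then $\boldsymbol I\setminus\{i\}$ is full-rank and*

$$\Phi_{\boldsymbol I\setminus\{i\}}=\Phi_{\boldsymbol I}-u_iu_i^*.$$

*Moreover, $\sum_ip_iu_iu_i^*=\Phi_{\boldsymbol I}/d$.*

*Proof.* A vector in $\mathcal V_{\boldsymbol I}$ vanishes at $i$ exactly when it is orthogonal to $\Phi_{\boldsymbol I}e_i$. This gives the displayed identity, and the rank statement follows from (2.1). Also $\sum_ip_iu_iu_i^*=d^{-1}\sum_i\Phi_{\boldsymbol I}e_ie_i^*\Phi_{\boldsymbol I}=\Phi_{\boldsymbol I}/d$. Taking traces gives $\sum_ip_i=1$. ∎

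Repeated deletion with these probabilities is the reverse iterative volume sampling of Dereziński and Warmuth [8].

## 3. The case of prescribed patch sizes

Throughout this section, $0<\theta_j<1$ and $\beta>1$. For $t>0$ and $0<\theta<1$, the quadratic

$$z^2-(t+1)z+t\theta \tag{3.1}$$

is positive at $z=0$ and negative at $z=1$ and at $z=t$. Its smaller root $\rho(t,\theta)$ therefore lies in $(0,\min\{1,t\})$, and its larger root exceeds $1$. Define

$$g=g(\theta_1,\dots,\theta_s)=\sup_{t>0}\Big(\sum_{j=1}^s\rho(t,\theta_j)-t\Big). \tag{3.2}$$

Since $\rho(t,\theta)\ge t\theta/(t+1)$, the choice $t=\sqrt\beta-1$ gives $g\ge(\sqrt\beta-1)^2$.

If all $\theta_j$ equal $\theta$, substitute $y=\theta-\rho(t,\theta)$, which ranges over $(0,\theta)$. The expression in (3.2) becomes

$$1+(s-2)\theta-(s-1)y-\theta(1-\theta)/y,$$

and its maximum is (1.2).

### 3.1. A lower bound for every $Z$

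**Theorem 3.1.** *Let $Z\in\mathbb C^{N\times\ell}$ have rank $\ell$, and let $\ell<k_j<N$ be integers with $\beta>1$. There are full-rank patches of sizes $k_1,\dots,k_s$ such that*

$$\mathsf{gap}(P)\ge g(\theta_1,\dots,\theta_s)\ge(\sqrt\beta-1)^2 .$$

A polynomial with real coefficients is *stable* if it has no zero at which all variables have positive imaginary part. In one variable this means real-rooted. We use three known facts.

**(F1)** Differentiation, and setting a variable equal to a real number, take a stable polynomial to a stable polynomial or to zero [22, Lemma 2.4].

**(F2)** Suppose that all convex combinations of finitely many monic polynomials of degree $m$ are real-rooted. Given any such combination, one of the polynomials has largest root no greater than that of the combination [16, Theorem 2.10 and Lemma 2.11].

**(F3)** Let $p=\mathcal Dx^m$ and $q=\mathcal D'x^m$ be monic and real-rooted of degree $m$, where $\mathcal D$ and $\mathcal D'$ are polynomials in $\partial_x$. Then $p\boxplus q=\mathcal D\mathcal D'x^m$ is real-rooted. For $t>0$, let $K_p(t)$ be the solution of $p'(x)/p(x)=m/t$ lying above all roots of $p$. Then $K_{p\boxplus q}(t)\le K_p(t)+K_q(t)-t$ [18, Theorems 1.1, 1.2 and 1.7].

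*Proof of Theorem 3.1.* Restrict all operators to $\mathcal V$, which we identify with $\mathbb C^m$. Start with every patch equal to $\{1,\dots,N\}$. For $j=1,\dots,s$ in turn, delete random rows from the $j$th patch as in Lemma 2.2 until $k_j$ rows remain. For a state $\mathcal I=(\boldsymbol I_1,\dots,\boldsymbol I_s)$ of this process, let $p_{\mathcal I}(x)$ be the conditional expectation of $\det(xI+P)$, where $P$ is the final alignment matrix.

Fix a state. Put $d_j=|\boldsymbol I_j|-\ell$ and write $\Phi_{\boldsymbol I_j}=U_jU_j^*$, where $U_j$ has $d_j$ orthonormal columns. Define

$$\mathcal B(x,w)=\begin{pmatrix}xI&U_1&\cdots&U_s\\U_1^*&w_1I&&\\\vdots&&\ddots&\\U_s^*&&&w_sI\end{pmatrix},$$

$$G_{\mathcal I}=\det\mathcal B=\prod_jw_j^{d_j}\cdot\det\Big(xI-\sum_jw_j^{-1}\Phi_{\boldsymbol I_j}\Big).$$

Let $\mathcal I_i$ arise by deleting row $i$ from patch $j$. Let $c_i$ be the unit vector equal to $U_j^*u_i$ in the block of $w_j$ and zero elsewhere. Compressing $\mathcal B$ to $c_i^\perp$ gives the corresponding matrix for $\mathcal I_i$. Thus $G_{\mathcal I_i}$ is the derivative of the determinant at $\mathcal B$ in the direction $c_ic_i^*$. For any convex weights $\mu_i$, it follows that

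$$\sum_i\mu_iG_{\mathcal I_i}=\partial_y\det(\mathcal B+yC)\big|_{y=0},\qquad C=\sum_i\mu_ic_ic_i^*\succeq0. \tag{3.3}$$

For $\mu_i=p_i$, Lemma 2.2 shows that $C$ equals $I/d_j$ in the block of $w_j$. The right-hand side of (3.3) is then $d_j^{-1}\partial_{w_j}G_{\mathcal I}$. Iterating over the remaining deletions gives

$$p_{\mathcal I}(x)=\prod_j\Big((-1)^{r_j}\frac{r_j!}{d_j!}\,\partial_{w_j}^{\,d_j-r_j}\Big)G_{\mathcal I}\,\Big|_{w_1=\dots=w_s=-1}. \tag{3.4}$$

The polynomial $\det(\mathcal B+yC)$ is stable in $(x,w,y)$. Indeed, the matrix is Hermitian for real arguments, and its imaginary part is positive definite when all arguments have positive imaginary part. By (3.3), (3.4) and (F1), every convex combination of the monic polynomials $p_{\mathcal I_i}$ is real-rooted.

One of these combinations is $p_{\mathcal I}$. By (F2), each deletion can therefore be chosen so that the largest root does not increase. At the end, the largest root is $-\mathsf{gap}(P)$.

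It remains to bound the largest root in the initial state. There every projector is the identity, and Taylor's formula gives

$$G_{\mathcal I}=\prod_jw_j^m\cdot\Big(x-\sum_jw_j^{-1}\Big)^m=\prod_j\Big(\sum_{a=0}^m\frac{w_j^{m-a}(-\partial_x)^a}{a!}\Big)x^m .$$

By (3.4), the initial polynomial is $p=\mathcal D_1\cdots\mathcal D_sx^m$, where

$$\mathcal D_j=\sum_{a=0}^{r_j}\binom{r_j}{a}\frac{(m-a)!}{m!}\,\partial_x^a,\qquad q_j:=\mathcal D_jx^m=x^{m-r_j}(x+1)^{r_j}.$$

Hence $p=q_1\boxplus\dots\boxplus q_s$, whatever $Z$ is. The number $K_{q_j}(t)$ is the positive solution of

$$\frac{1-\theta_j}{x}+\frac{\theta_j}{x+1}=\frac1t,$$

which by (3.1) is $t-\rho(t,\theta_j)$. By (F3), the largest root of $p$ is at most $t-\sum_j\rho(t,\theta_j)$ for every $t>0$, and so at most $-g$. ∎

**Example 3.1.** Let the rows of $Z$ be $(1,i)$ for $1\le i\le N$, with $N\ge4$. The $N-2$ consecutive triples give a gap of $O(N^{-3})$ [14, Example 4.4]. By Theorem 3.1, twice as many well-chosen triples give a gap of at least $(\sqrt2-1)^2>0.17$. The same holds for every $N\times2$ matrix of rank $2$.

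### 3.2. Sharpness

**Theorem 3.2.** *Let $\theta_1,\dots,\theta_s\in(0,1)$ have sum greater than $1$, and let $\eta>0$. There are an integer $L\ge2$ and real matrices $Z^{(m)}$, $m\ge1$, with $N=Lm$ rows, $\ell=(L-1)m$ independent columns, and first column $\mathbf 1$, that have the following property. For every choice of patches with $(k_j-\ell)/m\to\theta_j$,*

$$\limsup_{m\to\infty}\mathsf{gap}(P)\le g(\theta_1,\dots,\theta_s)+\eta .$$

*Proof.* We choose $Z$ at random, turn a larger gap into the positivity of a quadratic form on a tree, and derive a contradiction from a Schur complement of that form.

*Step 1: the matrices.* Choose $L$ so that $\kappa=(\sqrt L+1)^2/(\sqrt L-1)^2$ satisfies $(\kappa-1)s<\eta$. Let $Y\in\mathbb R^{m\times N}$ have independent centered Gaussian entries of variance $1/m$. Put $X=Y(I-\mathbf 1\mathbf 1^{\mathrm T}/N)$, and let the columns of $Z^{(m)}$ be a basis of $\mathsf{null}(X)$ starting with $\mathbf 1$.

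Almost surely $X$ has rank $m$. By the standard bounds on extreme singular values [7, Theorem II.13], almost surely $\|Y\|\le\sqrt L+2$ for large $m$, and the condition number of $XX^{\mathrm T}$ is at most $\kappa+o(1)$.

Let $a$ range over a finite alphabet. Let $\boldsymbol C_a$ be disjoint sets of column indices with $|\boldsymbol C_a|/m\to\mu_a>0$, and put

$$W_a=X_{(:,\boldsymbol C_a)}X_{(:,\boldsymbol C_a)}^{\mathrm T}.$$

Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $e_\omega$ indexed by the finite words $\omega$ in the alphabet. Define

$$S_ae_\omega=e_{a\omega}+\sqrt{\mu_a}\,e_\omega,\qquad \mathcal W_a=S_aS_a^*.$$

For every noncommutative polynomial $f$,

$$m^{-1}\operatorname{tr}f(W)\longrightarrow\langle f(\mathcal W)e_\emptyset,e_\emptyset\rangle \tag{3.5}$$

in probability. With $Y$ in place of $X$, this is the convergence of independent Wishart matrices to freely independent Marchenko–Pastur variables, written in their Fock space model. See [6] for the asymptotic freeness and [19, Lectures 7 and 13] for the model. Passing from $Y$ to $X$ changes $f(W)$ by a matrix of bounded rank and norm, so the limit is the same.

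We need (3.5) also for sets that depend on $Y$. On the convex set $\|Y\|\le\sqrt L+2$, the left-hand side is an $O(m^{-1/2})$-Lipschitz function of $Y$ in the Frobenius norm, uniformly in the sets. Extend it to all $Y$ with the same Lipschitz constant. By Gaussian concentration, the extension differs from its mean by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2m^2}$. In particular, by (3.5), its mean has the stated limit along every deterministic sequence of sets.

There are only $e^{O(m)}$ choices of the sets and countably many monomials. A union bound and the Borel–Cantelli lemma now show that almost surely (3.5) holds for all alphabets, polynomials and sequences of sets simultaneously, also along subsequences. Fix a realization with all these properties.

*Step 2: a quadratic form.* Suppose that $\mathsf{gap}(P)\ge g+\eta$ for infinitely many $m$, and keep only those $m$. Let $\boldsymbol T_j$ be the complement of $\boldsymbol I_j$. On $\mathcal V$, the operator $I-\Phi_j$ is the projector onto the span of $\{P_Z^\perp e_i:i\in\boldsymbol T_j\}$. These projectors have a sum of norm at most $s-g-\eta$. Hence

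$$\Big\|\sum_jh_j\Big\|^2\le(s-g-\eta)\sum_j\|h_j\|^2$$

whenever each $h_j$ lies in the $j$th span.

The matrix $X$ is injective on $\mathcal V$, and $XP_Z^\perp=X$. Since $\kappa(s-g-\eta)<s-g$, applying $X$ gives numbers $\lambda\in(g,s)$ and $\delta>0$ such that, for large $m$,

$$\Big\|\sum_jh_j\Big\|^2\le(1-\delta)(s-\lambda)\sum_j\|h_j\|^2 \tag{3.6}$$

for all $h_j\in\mathsf{span}(X_{(:,\boldsymbol T_j)})$.

Sort the indices $i$ into cells according to their *type* $\{j:i\in\boldsymbol T_j\}$. Pass to a subsequence on which the cell sizes divided by $m$ converge. Discard the cell of empty type and the cells with limit zero, and cut every remaining cell into two halves. Call the resulting sets $\boldsymbol C_a$, their types $J_a$, and their limiting sizes $\mu_a$. Every letter $a$ then has a twin with the same type and limiting size, and

$$\sum_{a:\,j\in J_a}\mu_a=\alpha_j:=1-\theta_j. \tag{3.7}$$

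For arbitrary real polynomials $f_{j,a}$, apply (3.6) column by column to the matrices $\sum_{a:\,j\in J_a}W_af_{j,a}(W)$. By (3.5), inequality (3.6) holds in $\mathcal F$ for

$$h_j=\sum_{a:\,j\in J_a}\mathcal W_af_{j,a}(\mathcal W)e_\emptyset.$$

The vectors $f(\mathcal W)e_\emptyset$ are dense, because $\mathcal W_ae_\omega$ equals $\sqrt{\mu_a}\,e_{a\omega}$ plus terms with shorter words. The ranges of $\mathcal W_a$ and $S_a$ have the same closure. So (3.6) holds for all $h_j\in\sum_{a:\,j\in J_a}S_a\mathcal F$.

Call a square-summable function $c$ from words to $\mathbb R^s$ *admissible* if $c(a\omega)$ is supported in $J_a$ for all $a$ and $\omega$. Define

$$y(\omega)=c(\omega)+\sum_a\sqrt{\mu_a}\,c(a\omega),\qquad M=I-\frac{\mathbf 1\mathbf 1^{\mathrm T}}{s-\lambda},\qquad E(c)=\sum_\omega y(\omega)^{\mathrm T}My(\omega).$$

Then $E$ is a bounded quadratic form. If $c(\emptyset)=0$, the $j$th coordinate of $y$, viewed as an element of $\mathcal F$, is

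$$y_j=\sum_{a:\,j\in J_a}S_a\sum_\omega c_j(a\omega)e_\omega.$$

Hence $E(c)\ge\delta\sum_j\|y_j\|^2$ by (3.6). Also $\|y_j-c_j\|\le\sqrt{\alpha_j}\,\|c_j\|$ by (3.7) and the Cauchy–Schwarz inequality. As $\alpha_j<1$, there is $\delta'>0$ such that

$$E(c)\ge\delta'\|c\|^2\qquad\text{for admissible }c\text{ with }c(\emptyset)=0. \tag{3.8}$$

*Step 3: the Schur complement.* By (3.8), the minimum of $E$ over admissible $c$ with $c(\emptyset)=v$ exists and is a quadratic form $v^{\mathrm T}Av$. The words ending in a given letter form a copy of the whole tree of words. Minimizing over each copy gives

$$v^{\mathrm T}Av=\min_{(v_a)}\Big\{(v+u)^{\mathrm T}M(v+u)+\sum_av_a^{\mathrm T}Av_a\Big\},\qquad u=\sum_a\sqrt{\mu_a}\,v_a, \tag{3.9}$$

where $v_a$ is supported in $J_a$. For $v=0$, the expression in braces is positive definite in $(v_a)$, by (3.8). Giving opposite values to two twins and zero to all other letters shows that $A_{(J_a,J_a)}\succ0$.

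Let $B_a$ be the inverse of $A_{(J_a,J_a)}$, padded with zeros to size $s\times s$, and put $\Sigma=\sum_a\mu_aB_a$. Then $\Sigma\succ0$, since every $j$ belongs to some $J_a$. For $j\in J_a$ we have $(B_aA)_{jj}=1$, and the Cauchy–Schwarz inequality gives $B_a\succeq e_je_j^{\mathrm T}/A_{jj}$. By (3.7),

$$(\Sigma A)_{jj}=\alpha_j,\qquad\Sigma\succeq\frac{\alpha_j}{A_{jj}}\,e_je_j^{\mathrm T}. \tag{3.10}$$

These two relations hold for every intersection pattern of the patches.

For fixed $u$, the minimum of the sum in (3.9) is $u^{\mathrm T}\Sigma^{-1}u$. Hence $M+\Sigma^{-1}\succ0$. Since $M^{-1}=I-\mathbf 1\mathbf 1^{\mathrm T}/\lambda$, minimizing over $u$ gives

$$A=M-M(M+\Sigma^{-1})^{-1}M=\big(I+\Sigma-\mathbf 1\mathbf 1^{\mathrm T}/\lambda\big)^{-1}.$$

Put

$$R=(I+\Sigma)^{-1},\qquad z=R\mathbf 1,\qquad t=\sum_jz_j-\lambda.$$

Because $(I+\Sigma^{-1})^{-1}=I-R$, the condition $M+\Sigma^{-1}\succ0$ reads $\mathbf 1^{\mathrm T}(I-R)\mathbf 1<s-\lambda$. That is, $t>0$.

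The Sherman–Morrison formula gives $A=R-zz^{\mathrm T}/t$. Using $\Sigma R=I-R$ and $\Sigma z=\mathbf 1-z$, the first relation in (3.10) becomes

$$\theta_j=R_{jj}+z_j(1-z_j)/t. \tag{3.11}$$

In particular, $A_{jj}+\alpha_j=1-z_j/t$. The second relation in (3.10) gives $R_{jj}\le A_{jj}/(A_{jj}+\alpha_j)$, and therefore

$$R_{jj}(1-z_j/t)\le R_{jj}-z_j^2/t .$$

So $z_j^2\le R_{jj}z_j$, which means $0\le z_j\le R_{jj}<1$.

Substituting $R_{jj}\ge z_j$ into (3.11) gives $z_j^2-(t+1)z_j+t\theta_j\ge0$. As $z_j<1$, it follows that $z_j\le\rho(t,\theta_j)$. Finally,

$$\lambda=\sum_jz_j-t\le\sum_j\rho(t,\theta_j)-t\le g,$$

contrary to the choice of $\lambda$. ∎

Together, Theorems 3.1 and 3.2 give the following.

**Corollary 3.3.** *For rational $\theta_1,\dots,\theta_s\in(0,1)$ with sum greater than $1$,*

$$\inf_Z\ \max_{|\boldsymbol I_j|=\ell+\theta_j(N-\ell)}\mathsf{gap}(P)=g(\theta_1,\dots,\theta_s).$$

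*The infimum is over all $N>\ell\ge1$ for which the sizes are integers, and all $N\times\ell$ matrices of rank $\ell$. It is unchanged if $Z$ must be real with first column $\mathbf 1$.*

**Remark 3.1.** Gaussian matrices and large deviation bounds were used by Srivastava to show that restricted invertibility estimates are sharp; see [16, Section 1]. Matrix fixed-point equations like (3.9) are familiar from the computation of norms of free operators [13].

## 4. The case of given patches

In manifold learning the patches are usually neighborhoods. One may shrink them, but not replace them by arbitrary sets. We now ask how much of their overlap can be removed.

Let $P_0$ be the alignment matrix of full-rank patches, with $\mathsf{gap}(P_0)>0$ and $D=\operatorname{tr}P_0$. Restrict all operators to $\mathcal V$. Given an integer $D'$ with $m\le D'\le D$, set

$$b=\sqrt{m(D'+1)},\qquad c_d=\Big(1-\frac mb\Big)\frac{d+1-b}{D+1-b}\quad(D'\le d\le D).$$

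Since $m<b<D'+1$, every $c_d$ lies in $(0,1)$. We delete rows one at a time. When the current alignment matrix $P$ has trace $d$, we require $M=P_0^{-1/2}PP_0^{-1/2}$ to satisfy

$$M\succ c_dI,\qquad c_d\operatorname{tr}(M-c_dI)^{-1}\le b-m. \tag{4.1}$$

This holds at the start, where $M=I$.

Suppose (4.1) holds for some $d>D'$. Write $c=c_d$, $c'=c_{d-1}$ and $R=(M-c'I)^{-1}$, and note that $c'/(c-c')=d-b$. In terms of the eigenvalues $\mu_i$ of $M$,

$$\Delta:=c\operatorname{tr}(M-cI)^{-1}-c'\operatorname{tr}R=\sum_i\frac{(c-c')\mu_i}{(\mu_i-c)(\mu_i-c')}\ge(c-c')\operatorname{tr}(MR^2),$$

$$\operatorname{tr}(MR)<\sum_i\frac{\mu_i}{\mu_i-c}\le b.$$

Choose patch $j$ with probability $(|\boldsymbol I_j|-\ell)/d$, and delete a row from it as in Lemma 2.2. Then $M$ becomes $M-vv^*$ with $\mathbb E\,vv^*=M/d$. Consequently

$$\mathbb E\Big[v^*Rv+\frac{c'}{\Delta}v^*R^2v\Big]<\frac{b+(d-b)}{d}=1.$$

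Select a deletion for which the bracket is less than $1$. Then $v^*Rv<1$, so $M-vv^*\succ c'I$. By the Sherman–Morrison formula,

$$c'\operatorname{tr}(M-vv^*-c'I)^{-1}=c'\operatorname{tr}R+\frac{c'\,v^*R^2v}{1-v^*Rv}\le c'\operatorname{tr}R+\Delta\le b-m.$$

Thus (4.1) holds for $d-1$. At the end, $c_{D'}=(\sqrt{D'+1}-\sqrt m)^2/(D+1-b)$. Since $b\ge1$, this proves the following theorem.

**Theorem 4.1.** *Let $P_0$ be the alignment matrix of full-rank patches $\boldsymbol I_j$, with $\mathsf{gap}(P_0)>0$ and trace $D$. For every integer $D'$ with $m\le D'\le D$, there are full-rank patches $\boldsymbol I_j'\subset\boldsymbol I_j$ whose alignment matrix $P'$ has trace $D'$ and satisfies*

$$\frac{(\sqrt{D'+1}-\sqrt m)^2}{D}\,P_0\preceq P'\preceq P_0 .$$

*In particular, the redundancies $\beta=D/m$ and $\beta'=D'/m$ satisfy*

$$\frac{\mathsf{gap}(P')}{\beta'}\ge\Big(1-\frac1{\sqrt{\beta'}}\Big)^2\,\frac{\mathsf{gap}(P_0)}{\beta}.$$

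The redundancy is the mean nonzero eigenvalue. So, however heavily the given neighborhoods overlap, redundancy $4$ already retains a quarter of their normalized gap. The deletions are chosen using only the projectors $\Phi_j$.

**Remark 4.1.** The argument is a variant of the barrier method of Batson, Spielman and Srivastava [4]. If all $k_j=\ell+1$, the problem reduces to column subset selection, for which bounds of this form are known [2, 12]. Lemma 2.2 allows the method to work inside patches of any size.

## 5. The case of no redundancy

Theorem 3.1 gives no bound on the largest eigenvalue, and its lower bound vanishes as $\beta\to1$. Both limitations disappear if patches of $O(\ell)$ rows are allowed and only one relation is kept from each, as in locally linear embedding [20].

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $Z\in\mathbb C^{N\times\ell}$ have rank $\ell$, where $1\le\ell<N$, and let $0<\varepsilon<1$. Then $\mathsf{null}(Z^*)$ has a basis of unit vectors $b_1,\dots,b_m$, each with at most $C\ell/\varepsilon^2$ nonzero entries, such that*

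$$(1-\varepsilon)P_Z^\perp\preceq\sum_{j=1}^mb_jb_j^*\preceq(1+\varepsilon)P_Z^\perp. \tag{5.1}$$

*If $Z$ is real, the basis can be taken real.*

The proof needs two lemmas. The first sparsifies a vector while preserving its product with $Z^*$ exactly.

**Lemma 5.2.** *Let $x\in\mathbb C^N$ be nonzero, let $\pi$ be a probability vector with the same support, and let $K\ge48\ell$. There is a random vector $\tilde x$, with finitely many values and at most $K$ nonzero entries, such that*

$$Z^*\tilde x=Z^*x,\qquad\mathbb E\tilde x=x,\qquad\operatorname{Cov}(\tilde x)\preceq\frac{144}{K}\operatorname{diag}\Big(\frac{|x_i|^2}{\pi_i}\Big),$$

*where $0/0$ is read as $0$.*

*Proof.* Let $\mathcal U\subset\mathbb R^a$ be a subspace of codimension at most $a/6$. Let $\Xi$ be the compact set of vectors in $\mathcal U\cap[-1,1]^a$ with at most $a/3$ entries different from $\pm1$. We claim that some finitely supported distribution on $\Xi$ satisfies

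$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^{\mathrm T}\preceq6I. \tag{5.2}$$

Given a real matrix $M\succeq0$ of trace $1$, intersect $\mathcal U\cap[-1,1]^a$ with the orthogonal complement of $q=\lfloor a/6\rfloor$ leading eigenvectors of $M$. At most $a/3$ linear equations have been imposed on the cube, so any extreme point $\xi$ of the intersection belongs to $\Xi$. It satisfies $\xi^{\mathrm T}M\xi\le a/(q+1)\le6$. By the minimax theorem, some convex combination of the matrices $\xi\xi^{\mathrm T}$ with $\xi\in\Xi$ is $\preceq6I$. Attaching a random sign gives (5.2).

We now modify a probability vector $p$, initially equal to $\pi$. Suppose it has $n>K$ nonzero entries. Its $a=\lceil n/2\rceil$ smallest nonzero entries are each at most $2/n$. On these coordinates, define $\mathcal U$ by

$$\sum_i\xi_i=0,\qquad\sum_ip_i\xi_i=0,\qquad\sum_ip_i\xi_i\frac{x_i}{\pi_i}Z^*e_i=0.$$

These are at most $2\ell+2\le a/6$ real equations. Draw $\xi$ as in (5.2), and replace $p_i$ by $p_i(1+\xi_i)$ on these coordinates.

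The result is a probability vector. Since $\sum_i\xi_i=0$ and $\xi\in\Xi$, at least $a/6\ge n/12$ entries of $\xi$ equal $-1$. So the support shrinks to at most $11n/12$ entries. The increment has conditional mean zero and conditional covariance at most $(12/n)\operatorname{diag}(p)$.

Let $n_t=K(12/11)^t$, and choose $T$ with $n_{T+1}\ge N$. For $t=T,T-1,\dots,0$, perform one such step if the support has more than $n_t$ entries. After stage $t$ it has at most $n_t$ entries. The process is a martingale, so the final $p$ has mean $\pi$ and

$$\operatorname{Cov}(p)\preceq\sum_{t\ge0}\frac{12}{n_t}\operatorname{diag}(\pi)=\frac{144}{K}\operatorname{diag}(\pi).$$

Set $\tilde x_i=x_ip_i/\pi_i$. ∎

The second lemma supplies an orthonormal basis suited to this sparsification.

**Lemma 5.3.** *The space $\mathcal V$ has an orthonormal basis $f_j=o_j+x_j+y_j$, $1\le j\le m$, in which $o_j$ has at most one nonzero entry and*

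$$\|x_j\|_1\le7,\qquad\sum_j|(x_j)_i|\le3\ \text{ for all }i,\qquad\|y_j\|^2\le\frac{324\,\ell}{m}.$$

*Proof.* Let $E=(e_1,\dots,e_m)$. By the polar decomposition, $\mathcal V$ has an orthonormal basis $H=(h_1,\dots,h_m)$ with $0\preceq E^*H\preceq I$. Every row of $H$ has norm at most $1$, so

$$\operatorname{tr}(E^*H)\ge\|E^*H\|_{\mathrm F}^2\ge m-\ell.$$

Hence the numbers $\sigma_a=\|h_a-e_a\|$ satisfy $\sum_a\sigma_a^2\le2\ell$.

Put $\tau=2\sqrt{\ell/m}$. Call $a$ *heavy* if $\sigma_a>\tau$, and *light* otherwise. For heavy $a$, let $n_a=\lceil\sigma_a^2/\tau^2\rceil\le2\sigma_a^2/\tau^2$. These integers sum to at most $m$. We can therefore form disjoint groups, each consisting of one heavy index $a$ and $n_a-1$ light indices. For a light index $a$ outside all groups, keep $h_a$, with $o=0$, $x=e_a$ and $y=h_a-e_a$.

Consider a group $a_0,\dots,a_{n-1}$ with $a_0$ heavy. Define a weighted Helmert matrix $O$, with rows $0\le i<n$ and columns $1\le j\le n$, by

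$$O_{0j}=\sqrt{\frac{2j}{n(n+1)}},\qquad
O_{ij}=\begin{cases}2\sqrt{\dfrac{j}{i(i+1)(i+2)}},&j\le i,\\[2mm]-\sqrt{\dfrac{i}{i+2}},&j=i+1,\\[1mm]0,&j>i+1,\end{cases}\qquad(i\ge1).$$

Each row has norm $1$. Row $i\ge1$ is orthogonal to the vector $(\sqrt j)_j$. On the support of row $i$, both row $0$ and all later rows are proportional to that vector. So $O$ is orthogonal. Moreover,

$$\sum_j|O_{ij}|\le3\quad(i\ge1),\qquad\sum_{i\ge1}|O_{ij}|\le1+2\sqrt j\sum_{i\ge j}i^{-3/2}\le7.$$

Replace the vectors of the group by $f_j=\sum_iO_{ij}h_{a_i}$, and put

$$o_j=O_{0j}e_{a_0},\qquad x_j=\sum_{i\ge1}O_{ij}e_{a_i},\qquad y_j=\sum_{i\ge0}O_{ij}(h_{a_i}-e_{a_i}).$$

The bounds on $x_j$ follow because the groups are disjoint. Finally, $\|y_j\|\le\sqrt{2/n}\,\sigma_{a_0}+7\tau\le9\tau$. ∎

*Proof of Theorem 5.1.* We use the following case of [15, Theorem 1.4]. If $v_j$ are independent random vectors with finitely many values, $\sum_j\mathbb Ev_jv_j^*\preceq\nu^2I$, and $\mathbb E\|v_j\|^2\le\nu^2$ for all $j$, then some outcome satisfies $\|\sum_jv_jv_j^*\|\le4\nu^2$. The cited theorem assumes equality in the first condition, which is arranged by adding constant vectors of norm at most $\nu$.

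Let $K=\lceil144\cdot54000\,\ell/\varepsilon^2\rceil$, and take the basis of Lemma 5.3. Apply Lemma 5.2 independently to each $x_j$, with $\pi_i\propto|(x_j)_i|$, and to each $y_j$, with $\pi_i\propto|(y_j)_i|^2$. Zero vectors are left unchanged. The vector

$$\tilde f_j=o_j+\tilde x_j+\tilde y_j$$

belongs to $\mathcal V$ and has at most $2K+1$ nonzero entries.

Since $\tilde y_j-y_j\in\mathcal V$, its covariance is supported on $\mathcal V$. Thus $v_j=\tilde f_j-f_j$ satisfies

$$\mathbb Ev_jv_j^*\preceq\frac{144}{K}\Big(7\operatorname{diag}(|x_j|)+\frac{324\,\ell}{m}P_Z^\perp\Big).$$

Taking the trace, and separately summing over $j$, gives

$$\mathbb E\|v_j\|^2\le\frac{144(49+324\ell)}{K},\qquad\sum_j\mathbb Ev_jv_j^*\preceq\frac{144(21+324\ell)}{K}I .$$

Both constants are at most $54000\,\ell/K\le(\varepsilon/12)^2$. Hence for some outcome the matrix $(\tilde f_1,\dots,\tilde f_m)$ is within $\varepsilon/6$ of $(f_1,\dots,f_m)$ in the spectral norm. Its singular values and its column norms then lie in $[1-\varepsilon/6,1+\varepsilon/6]$.

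Put $b_j=\tilde f_j/\|\tilde f_j\|$. Since $(1+\varepsilon/6)^2/(1-\varepsilon/6)^2\le1+\varepsilon$, all eigenvalues of the Gram matrix of the $b_j$ lie in $[1-\varepsilon,1+\varepsilon]$. This is (5.1). For real $Z$, every vector in the construction can be taken real. ∎

**Remark 5.1.** Sparse null space bases have been studied at least since [5], and the conflict between sparsity and stability for wide matrices is discussed in [21]. A maximum-volume submatrix gives a basis with at most $\ell+1$ nonzero entries per vector and condition number at most $\sqrt{1+\ell m}$; compare [11]. Hierarchical constructions as in [1] give orthonormal bases with $O(\ell N\log N)$ nonzero entries in total, but some vectors are full. We know of no earlier result for general $Z$ in which both the sparsity and the condition number are independent of $N$. Lemma 5.2 is close in spirit to balanced sampling [9] and to sub-isotropic rounding [3].

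**Remark 5.2.** For fixed $\varepsilon$, the order $\ell$ is optimal. If any $\ell$ rows of $Z$ are independent, every nonzero vector in $\mathcal V$ has more than $\ell$ nonzero entries.

Some dependence on $\varepsilon$ is also necessary. Let $Z=\mathbf 1$, and suppose (5.1) holds with at most $k$ nonzero entries per vector. The matrix $\sum_jb_jb_j^*$ has at most $Nk^2$ nonzero off-diagonal entries, and they sum to $-(N-1)$. The corresponding entries of $P_Z^\perp$ sum to at least $-k^2$. The two matrices differ by at most $\varepsilon\sqrt N$ in the Frobenius norm, so the Cauchy–Schwarz inequality gives $\varepsilon k\ge1-(k^2+1)/N$.

## 6. Conclusions

When the patches may be chosen according to $Z$, a gap independent of the dimensions needs only slightly more redundancy than the dimension count. Every $\beta>1$ gives a gap of at least $(\sqrt\beta-1)^2$, and the exact worst-case value is (3.2). For given patches, a bounded redundancy retains a fixed fraction of the normalized gap. With one relation per patch and patches of $O(\ell)$ rows, a bounded condition number is possible with no redundancy at all.

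Three questions remain open.

1. The extremal matrices of Theorem 3.2 have $\ell/N$ close to $1$. For small fixed $\ell$, Theorem 3.1 and (2.2) only place the optimal worst-case gap between $g$ and $\beta$. What is its value?
2. Can the patches of Theorem 3.1 be chosen so that the largest eigenvalue of $P$ is also bounded in terms of $\beta$ alone? Can they be selected from inexact data?
3. Theorem 5.1 is an existence result with a large constant. Is there a practical construction, and where between $\varepsilon^{-1}$ and $\varepsilon^{-2}$ does the optimal sparsity lie?
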